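\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\fri}{f_{\mathrm{RI}}}
\newcommand{\hfri}{\hat f_{\mathrm{RI}}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Relative Improvement Beyond the Worst Group:\\ Optimal Rates for Learning the Kalai--Smorodinsky Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

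\begin{document}
\maketitle

\begin{abstract}
The Kalai--Smorodinsky solution of a fair learning problem gives each group a share of its attainable risk reduction. Han, Banerjee and Sun (2026) proved that the empirical solution recovers the smallest share at rate $n^{-1/2}$. We determine the optimal rate for every share. Under curvature and exchange conditions that allow singular group covariances and nonparametric classes, the empirical leximin predictor recovers the $k$ smallest shares at rate $n^{-1/2^{\lceil k/2\rceil}}$, simultaneously for all $k$. If only shortfalls count, a relaxed estimator attains $n^{-1/2^{\lfloor k/2\rfloor}}$ for $k\ge2$. Both rates are minimax optimal, with lower bounds in Gaussian linear regression. Consequently, the shares of all $m$ groups are uniformly learnable if and only if $2\log_2\log n-m\to\infty$. In contrast, for every fixed linear or logistic regression problem over a polytope, all shares converge at rate $n^{-1/2}$.
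\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictor shared by several subpopulations settles how much each of them gains from the data. \citet{han2026} measure the gain of group $g$ by its \emph{relative improvement}
\begin{equation}
\label{eq:ri}
\rho_g(f)=\frac{R_g(f_0)-R_g(f)}{R_g(f_0)-R_g(f_g^\ast)},
\end{equation}
where $R_g$ is the group's risk, $f_0$ is a baseline, and $f_g^\ast$ is the best predictor for that group alone. They identify the maximizer of the smallest relative improvement with the bargaining solution of \citet{kalai1975}. With more than two groups, the axioms select its leximin refinement $\fri$ \citep{imai1983}, which prescribes a share for every group.

Their main convergence result (Theorem~5.4) states that, with probability at least $1-\delta$, the empirical solution $\hfri$ satisfies
\begin{equation}
\label{eq:source}
\min_g\rho_g(\hfri)\ \ge\ \min_g\rho_g(\fri)-\frac{C}{\Delta}\max_g r_{n_g}\big(\log(2m/\delta)\big).
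\end{equation}
Here $r_{n_g}$ is a uniform concentration rate, typically of order $n_g^{-1/2}$, and $\Delta$ is the smallest denominator in~\eqref{eq:ri}. This bound concerns one coordinate of the agreement. If the solution awards shares $(40\%,40\%,70\%,90\%)$, then~\eqref{eq:source} promises the last group only about $40\%$. How many samples are needed before each group receives its own share?

The answer depends on the group's rank. Two groups whose interests nearly coincide in some direction can turn an error $\eta$ into an error $\sqrt\eta$, which is passed on to the better-off groups. We show that this can happen once for every two groups, and no more often. Table~\ref{tab:rates} lists the resulting rates. Its first column is the case covered by~\eqref{eq:source}.

\begin{table}[t]
\centering
\caption{Minimax rates for the $k$ smallest shares, with $n$ samples in each of a fixed number of groups.}
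\label{tab:rates}
\medskip
\begin{tabular}{lccccccc}
\toprule
$k$ & 1 & 2 & 3 & 4 & 5 & 6 & general $k\ge2$\\
\midrule
Absolute error & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-1/8}$ & $n^{-1/8}$ & $n^{-1/2^{\lceil k/2\rceil}}$\\
Shortfall & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/2}$ & $n^{-1/4}$ & $n^{-1/4}$ & $n^{-1/8}$ & $n^{-1/2^{\lfloor k/2\rfloor}}$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{enumerate}
\item \textbf{A guarantee for every group.} Theorem~\ref{thm:main} extends~\eqref{eq:source} from the worst group to all ranks. It uses the same concentration assumption and two geometric conditions. Its constant depends on neither the rank nor the number of groups.
\item \textbf{The parametric rate for fixed distributions.} Theorem~\ref{thm:fixed} gives the rate $n^{-1/2}$ for all shares in smooth linear models over a polytope. It allows singular group covariances, tied groups and non-unique optimal group weights.
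\item \textbf{Matching lower bounds.} Theorem~\ref{thm:lower} shows that every entry of Table~\ref{tab:rates} is optimal. The worst-case sample complexity of the full solution is therefore doubly exponential in the number of groups.
\end{enumerate}

\section{Problem Formulation}
\label{sec:formulation}

There are $m\ge2$ groups, indexed by $\cG=\{1,\dots,m\}$. Group $g$ has law $P_g$ and risk $R_g(f)=\bE_g[\ell(Y,f(X))]$. An independent sample of size $n_g$ gives its empirical risk $\hat R_g$. Let $f_g^\ast$ minimize $R_g$ over a class $\cF$ of real-valued functions, and put $\Delta_g=R_g(f_0)-R_g(f_g^\ast)$. The empirical version of~\eqref{eq:ri} is
\[
\hat\rho_g(f)=\frac{\hat R_g(f_0)-\hat R_g(f)}{\hat R_g(f_0)-\min_{\cF}\hat R_g}.
\]
We work in the convex setting of \citet{han2026}, including their Assumptions~5.1 and~5.3.

\begin{assumption}[Convexity and concentration]
\label{as:base}
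The class $\cF$ is convex and compact and contains $f_0$. For each $g$, the risks $R_g$ and $\hat R_g$ are convex and continuous, and $\Delta_g>0$. For each $g$ and $t>0$, there is $r_{n_g}(t)>0$ such that $\sup_{\cF}|\hat R_g-R_g|\le r_{n_g}(t)$ with probability at least $1-2e^{-t}$.
\end{assumption}

For a confidence parameter $\delta\in(0,1)$, define
\begin{equation}
\label{eq:eps}
\eps=\max_{g\in\cG}\frac{r_{n_g}(\log(2m/\delta))}{\Delta_g}.
\end{equation}
Up to the constant $C$, this is at most the error term in~\eqref{eq:source}.

\textbf{Target and Estimator.} Write $\rho_{(1)}(f)\le\dots\le\rho_{(m)}(f)$ for the sorted relative improvements. The predictor $\fri$ maximizes this vector lexicographically over $\cF$. The predictor $\hfri$ does the same for $\hat\rho$, so it is one of the empirical maximin predictors in~\eqref{eq:source}. Both exist by compactness, and our results hold for any choice of maximizers. Let $\rho^\ast=\rho_{(1)}(\fri)$. Since $f_0\in\cF$, we have $\rho^\ast\in[0,1]$.

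\textbf{Error Criteria.} The \emph{absolute error} and the \emph{shortfall} over the first $k$ ranks are
\[
D_k(f)=\max_{j\le k}\big|\rho_{(j)}(\fri)-\rho_{(j)}(f)\big|,
\qquad
D_k^+(f)=\max_{j\le k}\big\{\rho_{(j)}(\fri)-\rho_{(j)}(f)\big\}.
\]
Inequality~\eqref{eq:source} is a bound on $D_1=D_1^+$.

\subsection{Related Work}

\textbf{Worst-Group Guarantees.} Besides \citet{han2026}, rates for worst-case regret and its rescaled versions are due to \citet{agarwal2022}, \citet{mo2024} and \citet{zhang2024}. Bounds on these objectives correspond to rank one. For a group-robust cross-entropy problem, \citet{guo2025} obtain a preliminary $n^{-1/4}$ rate for the parameter, and a parametric rate by a finer analysis.

\textbf{Lexicographic Fairness.} \citet{diana2021} and \citet{henzinger2022} observed that leximin values can be unstable. For this reason, Diana et al.\ prove generalization for a relaxed definition that does not require closeness to the exact values. \citet{abernethy2024} study the shortfall under the name lexicographic distortion. They show that polytopes of utility vectors are stable, while compact convex sets need not be. They also show that exponential loss minimization controls the two smallest coordinates, while later ones may converge arbitrarily slowly. We keep the exact leximin vector as the target, and our utility sets are curved. We know of no earlier minimax rates for this target at general rank.

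\textbf{Sensitivity Analysis.} A single square-root loss is familiar for minimizers of strongly convex maxima; see \citet{svaiter2018} for a sharp example. Exponents of the form $2^{-d}$ appear in error bounds for convex quadratic and semidefinite systems \citep{wang1994,sturm2000}. Our task is to find how many square roots $k$ groups can force in a statistical problem. We also use the error bound of \citet{hoffman1952}, sign-compatible decompositions in the manner of \citet{cook1986}, and a limiting-direction argument of the kind used for upper Lipschitz stability \citep{robinson1982}.

\section{Convergence of the Empirical Estimator}
\label{sec:upper}

\subsection{The Lowest Ranks}
\label{subsec:low}

We begin with elementary consequences of Assumption~\ref{as:base}. To control shortfalls, we use one step of the slackened leximin procedure considered by \citet{diana2021} and \citet{abernethy2024}. Given $k\ge2$ and tolerances $\xi_1,\dots,\xi_{k-1}\ge0$, let
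\begin{equation}
\label{eq:relaxed}
\tilde f_k\in\arg\max_{f\in\cF}\Big\{\hat\rho_{(k)}(f):\ \hat\rho_{(1)}(f)\ge-1,\ \ \hat\rho_{(j)}(f)\ge\hat\rho_{(j)}(\hfri)-\xi_j\text{ for }j<k\Big\}.
\end{equation}

\begin{lemma}[Lowest ranks]
\label{lem:low}
Under Assumption~\ref{as:base}, if $\eps\le1/4$, then with probability at least $1-\delta$ the following hold.
\begin{enumerate}
\item $D_2(\hfri)\le8\eps$.
\item If $\xi_j\ge D_j(\hfri)+8\eps$ for all $j<k$, then $\rho_{(j)}(\tilde f_k)\ge\rho_{(j)}(\fri)-2\xi_j$ for $j<k$, and $\rho_{(k)}(\tilde f_k)\ge\rho_{(k)}(\fri)-8\eps$.
\end{enumerate}
In particular, $\xi_1=\xi_2=16\eps$ gives $D_3^+(\tilde f_3)\le32\eps$.
\end{lemma}

Part 1 contains~\eqref{eq:source}. Higher ranks require further conditions, as Proposition~\ref{prop:necessary} will show.

\subsection{Regularity Conditions}
\label{subsec:regularity}

Let $h_g=1-\rho_g\ge0$ be the normalized regret of group $g$. Write $\|u\|_g^2=\bE_g[u(X)^2]$ and $\|u\|_S=\max_{g\in S}\|u\|_g$, with $\|u\|_\emptyset=0$. Fix sets $\cX_g$ with $P_g(X\in\cX_g)=1$, and a constant $K\ge1$.

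\begin{assumption}[Groupwise curvature]
\label{as:curv}
On the convex hull of any finite subset of $\cF$, each $h_g$ is twice continuously differentiable, and
\[
K^{-1}\|u\|_g^2\le\nabla^2h_g(f)[u,u]\le K\|u\|_g^2
\]
for all directions $u$ parallel to that hull. Moreover, $|h_g(f)-h_g(f')|\le K\|f-f'\|_g\le K^2$ for all $f,f'\in\cF$.
\end{assumption}

Each risk is curved only in the group's own seminorm. It is flat in directions that the group does not observe, so strict convexity may fail.

\begin{assumption}[Exchange]
\label{as:exch}
For all $f,f'\in\cF$ and $S\subseteq\cG$, there is a decomposition $f'-f=u+w$ such that
\[
f+u\in\cF,\qquad f+w\in\cF,\qquad u=0\text{ on }\textstyle\bigcup_{g\in S}\cX_g,\qquad \|w\|_{\cG}\le K\|f'-f\|_S.
\]
\end{assumption}

Thus a change that the groups in $S$ barely notice is close to a feasible change that they do not notice at all. Assumption~\ref{as:curv} holds for squared loss on $L_2$-bounded classes, and for logistic loss on compact classes of linear scores. Assumption~\ref{as:exch} holds in the three settings below. Appendix~\ref{app:examples} verifies these claims.

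\textbf{Linear Models over a Polytope.} Let $\cF=\{x\mapsto\theta^\top x:\theta\in\Theta\}$ for a polytope $\Theta\subset\bbR^d$, such as a box or an $\ell_1$ ball. The matrices $\Sigma_g=\bE_g[XX^\top]$ may be singular, with different null spaces.

\textbf{Convex Classes under Overlap.} Let $\cF$ be any convex class, such as an RKHS ball, and let the seminorms $\|\cdot\|_g$ be equivalent on $\cF-\cF$. Bounded density ratios between the covariate laws suffice. For linear classes, positive definite matrices $\Sigma_g$ suffice.

\textbf{Additive Models with Group-Specific Features.} Let $\cF=\{\sum_jf_j(x_j):f_j\in\cF_j\}$, where the $x_j$ are finitely many blocks of covariates and each $\cF_j$ is a convex class with $f_j(0)=0$. Group $g$ has $X_j=0$ outside an index set $I_g$. Suppose that there are seminorms $|\cdot|_j$ and a constant $\kappa$ such that
\begin{equation}
\label{eq:riesz}
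\kappa^{-1}\|v\|_g\le\Big(\sum_{j\in I_g}|v_j|_j^2\Big)^{1/2}\le\kappa\|v\|_g
\qquad\text{whenever } v=\sum_jv_j,\ \ v_j\in\cF_j-\cF_j.
\end{equation}

\subsection{Rates for Every Rank}
\label{subsec:main}

Call the problem \emph{well specified} if each $R_g$ has zero derivative at $f_g^\ast$ in every direction $f-f_g^\ast$, $f\in\cF$. This holds, for example, under squared loss when $\cF$ contains each group's regression function. In that case set $\gamma=1$. Otherwise let $\gamma$ be any number in $(0,1-\rho^\ast]$.

\begin{theorem}[Convergence rate at every rank]
\label{thm:main}
Let Assumptions~\ref{as:base}, \ref{as:curv} and~\ref{as:exch} hold, and let $\eps\le\gamma/4$. There is a constant $C$, depending only on $K$, such that with
\[
\eps_k=C\,(\eps/\gamma)^{2^{\,1-\lceil k/2\rceil}},
\]
the following hold with probability at least $1-\delta$, simultaneously for all $k\le m$.
\begin{enumerate}
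\item $D_k(\hfri)\le\eps_k$.
\item Every group with $\rho_g(\fri)\le\rho_{(k)}(\fri)$ satisfies $\rho_g(\hfri)\ge\rho_g(\fri)-\eps_k$.
\item If $k\ge2$, the estimator~\eqref{eq:relaxed} with $\xi_j=2\eps_j$ satisfies $D_k^+(\tilde f_k)\le4\eps_{k-1}$.
\end{enumerate}
\end{theorem}

When $\eps\asymp n^{-1/2}$, parts 1 and 3 give the two rows of Table~\ref{tab:rates}. Part 2 shows that the guarantee attaches to each named group, as well as to the sorted profile. The estimator $\hfri$ needs no tuning, whereas $\tilde f_k$ uses bounds on $K$, $\gamma$ and $\eps$.

The proof compares the two solutions a few groups at a time. Suppose that they are within $\eta$ on a set $S$ of groups. The exchange condition lets us move each solution toward the other without affecting $S$. By optimality, some group outside $S$ blocks each move. If two different groups block, both see a discrepancy of $O(\sqrt\eta)$. If the same group blocks both moves, smoothness improves this to $O(\eta)$. Each square root therefore uses up two groups.

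\begin{remark}[Two easier cases]
Lemma~\ref{lem:low} places all shares under $\fri$ and $\hfri$ in $[\rho^\ast-8\eps,1]$. Hence $D_m(\hfri)\le1-\rho^\ast+8\eps$, which covers $\rho^\ast=1$. Under overlap, closeness for one group implies closeness for all, and Lemma~\ref{lem:first} gives $D_m(\hfri)=O(\sqrt{\eps/\gamma})$. Repeated square roots arise only when the groups observe different directions.
\end{remark}

\subsection{Rates for a Fixed Distribution}
\label{subsec:fixed}

Theorem~\ref{thm:main} is uniform over problems. When the distributions do not change with the sample size, a much faster rate is available. We write $|\cdot|$ for the Euclidean norm.

\begin{theorem}[Parametric rate for all groups]
\label{thm:fixed}
Fix a linear model over a polytope $\Theta\subset\bbR^d$ that satisfies Assumptions~\ref{as:base} and~\ref{as:curv}, with $\sum_g\Sigma_g$ nonsingular. Suppose that $R_g$ is twice continuously differentiable and $\hat R_g$ is differentiable on $\bbR^d$, and that, with $n=\min_gn_g$,
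\begin{equation}
\label{eq:c1}
\max_g\sup_{\theta\in\Theta}\Big(|\hat R_g(\theta)-R_g(\theta)|+|\nabla\hat R_g(\theta)-\nabla R_g(\theta)|\Big)=O_P(n^{-1/2}).
\end{equation}
Then the parameters of $\hfri$ and $\fri$ differ by $O_P(n^{-1/2})$, and
\[
\max_{g\in\cG}\big|\rho_g(\hfri)-\rho_g(\fri)\big|=O_P(n^{-1/2}).
\]
\end{theorem}

Condition~\eqref{eq:c1} holds for linear and logistic regression with finite fourth moments. The condition on $\sum_g\Sigma_g$ only excludes directions that no group observes, and these can be removed by projecting $\Theta$. The implied constant depends on the distributions. The next section shows that this dependence is unavoidable.

\section{Minimax Optimality}
\label{sec:lower}

Let $K_0$ be a sufficiently large absolute constant. Let $\mathcal P_{n,m}$ consist of the well-specified problems with $m$ groups and $n$ samples per group that satisfy Assumptions~\ref{as:base}, \ref{as:curv} and~\ref{as:exch} with
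\[
K=K_0,\qquad\Delta_g\ge\frac14,\qquad r_n(t)=K_0\Big(\sqrt{\frac{1+t}{n}}+\frac{1+t}{n}\Big).
\]
An estimator is any, possibly randomized, map from the samples to $\cF$. It may use the class, the loss and the baseline.

\begin{theorem}[Lower bound at every rank]
\label{thm:lower}
Let $n\ge1$, $m\ge2$ and $1\le k\le m$. There are two Gaussian linear regression problems in $\mathcal P_{n,m}$, with the same polytope and the same covariate laws, such that every estimator $\check f$ satisfies
\[
D_k(\check f)>10^{-6}\,n^{-1/2^{\lceil k/2\rceil}}
\]
with probability at least $1/3$ under one of them. For $k\ge2$, there are also two such problems for the inequality
\[
D_k^+(\check f)>10^{-6}\,n^{-1/2^{\lfloor k/2\rfloor}}.
\]
\end{theorem}

In these problems each group observes at most four covariates, and the maximin predictor is unique. The slow rates therefore do not come from the way leximin breaks ties.

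\begin{corollary}[Minimax rates]
\label{cor:minimax}
Consider the smallest error that can be guaranteed with probability $0.9$ throughout $\mathcal P_{n,m}$. For fixed $m$, its order in $n$ is given by Table~\ref{tab:rates}. For $D_m$, it lies between two absolute constant multiples of $n^{-1/2^{\lceil m/2\rceil}}$, for all $n$ and $m$. In particular, as $n\to\infty$ it tends to zero if and only if $2\log_2\log n-m\to\infty$.
\end{corollary}

A variant of the construction shows that the exchange condition cannot simply be dropped. It is a regression counterpart of the instability example of \citet{diana2021}.

\begin{proposition}[Curvature alone is not enough]
\label{prop:necessary}
Remove Assumption~\ref{as:exch} from the definition of $\mathcal P_{n,m}$. Then, for every $n$ and $m\ge3$, every estimator has $D_3>10^{-6}$ with probability at least $1/3$ on some problem. For $m\ge4$, the same holds for $D_4^+$.
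\end{proposition}

\section{Discussion}

The empirical bargaining solution learns the whole agreement, and it has the optimal exponent in absolute error at every rank. Its accuracy is nevertheless uneven. The worst-off groups receive their shares at the parametric rate, while each further pair of groups can halve the exponent. Theorem~\ref{thm:fixed} shows that fixed-distribution asymptotics conceal this effect.

Our optimality statements concern $n$ and the rank, and also $m$ for the full profile. We do not claim sharp dependence on $K$, $\gamma$ or the complexity of $\cF$. The lower bounds apply to predictors in $\cF$, as in the bargaining problem, and they use a corner of the parameter polytope. Particular classes may admit faster rates. Curved parameter sets combined with singular group covariances need not satisfy Assumption~\ref{as:exch}, and we have not determined their rates.

\section*{Impact Statement}

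This work is theoretical. It indicates that a certificate for the worst group should not be read as a certificate that every group receives its intended share.

\appendix

\section{Proofs of the Theoretical Results}

\subsection{The Lowest Ranks}

Let $E$ be the event that, for every $g$, the covariates sampled from group $g$ lie in $\cX_g$ and $\sup_\cF|\hat R_g-R_g|\le\eps\Delta_g$. A union bound gives $P(E)\ge1-\delta$. We prove Lemma~\ref{lem:low} and Theorem~\ref{thm:main} on this event.

\begin{proof}[Proof of Lemma~\ref{lem:low}]
Divide the numerator and denominator of $\hat\rho_g(f)$ by $\Delta_g$. This gives $\hat\rho_g(f)=(\rho_g(f)+a)/(1+b)$ with $|a|,|b|\le2\eps\le1/2$. Hence $\hat\rho_g-\rho_g=a-b\hat\rho_g=(a-b\rho_g)/(1+b)$, and
\begin{equation}
\label{eq:plugin}
|\hat\rho_g(f)-\rho_g(f)|\le\min\big\{2\eps(1+|\hat\rho_g(f)|),\ 4\eps(1+|\rho_g(f)|)\big\}.
\end{equation}
Let $\cF_1=\{f\in\cF:\hat\rho_{(1)}(f)\ge-1\}$. This set contains $\hfri$, because $\hat\rho_{(1)}(f_0)=0$. It contains $\fri$, because $\hat\rho_g(\fri)\ge-2\eps/(1-2\eps)\ge-1$. We always have $\hat\rho_g\le1$, and sorting does not increase distances in the maximum norm. Therefore
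\begin{equation}
\label{eq:sorted}
|\hat\rho_{(j)}(f)-\rho_{(j)}(f)|\le4\eps\qquad\text{for all }f\in\cF_1\text{ and all }j.
\end{equation}

\textbf{Part 1.} By~\eqref{eq:sorted} and the optimality of $\fri$ and $\hfri$, we have $|\hat\rho_{(1)}(\hfri)-\rho^\ast|\le4\eps$. Next, $\rho_{(2)}(\fri)=\rho^\ast$. Otherwise there is a unique worst group $g$, with $\rho_g(\fri)<1$. By concavity, a small step toward $f_g^\ast$ would raise its share and keep all other shares above $\rho^\ast$, which is impossible. The same argument gives $\hat\rho_{(2)}(\hfri)=\hat\rho_{(1)}(\hfri)$. Applying~\eqref{eq:sorted} at $\hfri$ yields $D_2(\hfri)\le8\eps$.

\textbf{Part 2.} For $j<k$, \eqref{eq:sorted} gives $\hat\rho_{(j)}(\fri)\ge\hat\rho_{(j)}(\hfri)-D_j(\hfri)-8\eps$. So $\fri$ is feasible in~\eqref{eq:relaxed}, and $\rho_{(k)}(\tilde f_k)\ge\rho_{(k)}(\fri)-8\eps$. For $j<k$, feasibility of $\tilde f_k$ gives
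\[
\rho_{(j)}(\tilde f_k)\ge\rho_{(j)}(\hfri)-\xi_j-8\eps\ge\rho_{(j)}(\fri)-2\xi_j.\qedhere
\]
\end{proof}

\subsection{Rates for Every Rank}
\label{app:main}

The two lemmas in this subsection are deterministic and use Assumptions~\ref{as:curv} and~\ref{as:exch}. Let $0<e\le1$. Let $\hat h_g:\cF\to\bbR$ be functions such that $\sup_\cF|\hat h_g-h_g|\le e$ and $\hat h_g$ depends on its argument only through the restriction to $\cX_g$. Let $f$ be a leximin solution for $(1-h_g)_g$, and let $f'$ be one for $(1-\hat h_g)_g$. Put $v=f'-f$ and $\bar f=(f+f')/2$. For $S\subsetneq\cG$ and $g\notin S$, define
\begin{gather*}
M_S=\max_{g'\notin S}h_{g'}(f),\qquad M'_S=\max_{g'\notin S}h_{g'}(f'),\qquad T_S=\max\{M_S,M_S'\},\\
\Gamma_S(g)=T_S-\min\{h_g(f),h_g(f')\}+\|v\|_g^2.
\end{gather*}
A small value of $\Gamma_S(g)$ means that $g$ is nearly the worst group outside $S$ under both solutions, and that it sees little difference between them. Note that $\Gamma_S(g)\ge\|v\|_g^2$, and that $\Gamma_S(g)$ does not increase when $S$ grows.

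Strong convexity gives $h_g(\bar f)\le\frac12(h_g(f)+h_g(f'))-\|v\|_g^2/(8K)$. Since both $h_g(f)$ and $h_g(f')$ are at most $T_S$, it follows that
\begin{equation}
\label{eq:mid}
\Gamma_S(g)\le8K\big(T_S-h_g(\bar f)\big).
\end{equation}

We use leximin optimality through the following \emph{blocking property}. If a feasible change of a leximin solution leaves the regrets in $S$ unchanged, then it cannot lower the largest regret outside $S$. Indeed, call that regret $M$. A change that lowered it would preserve the regrets above $M$ and reduce the number of regrets equal to $M$. This would be a leximin improvement.

Below, $C_1\ge1$ is a sufficiently large constant depending only on $K$.

\begin{lemma}[Two blocking groups, or no square root]
\label{lem:step}
For every $S\subsetneq\cG$,
\begin{equation}
\label{eq:level}
|M_S-M_S'|\le K^2\|v\|_S+2e.
\end{equation}
If $\eta\ge\max\{\|v\|_S,\sqrt e\}$, there are groups $a,b\notin S$ with $\Gamma_S(a)\le C_1\eta$ and $\Gamma_S(b)\le C_1\eta$, such that either $a\ne b$ or $\|v\|_a\le C_1\eta$.
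\end{lemma}

\begin{proof}
Write $v=u+w$ as in Assumption~\ref{as:exch}. By convexity, $f+su+tw\in\cF$ for all $s,t\in[0,1]$. Moving along $u$ changes neither $h_g$ nor $\hat h_g$ for $g\in S$. The blocking property, applied to $f$ and to $f'$, therefore gives
\begin{equation}
\label{eq:block}
\max_{g\notin S}h_g(f+su)\ge M_S,\qquad\max_{g\notin S}h_g(f'-su)\ge M_S'-2e\qquad(0\le s\le1).
\end{equation}
Take $s=1$. Since $f+u=f'-w$ and $f'-u=f+w$, the Lipschitz bound gives $M_S\le M_S'+K\|w\|_\cG$ and $M_S'\le M_S+K\|w\|_\cG+2e$. This proves~\eqref{eq:level}.

Now take $s=1/2$, and let $a$ and $b$ attain the first and second maxima in~\eqref{eq:block}. We have $f+u/2=\bar f-w/2$ and $f'-u/2=\bar f+w/2$. Also $\|w\|_\cG\le K\eta$ and $e\le\sqrt e\le\eta$. Together with~\eqref{eq:level}, these facts give
\[
h_g(\bar f)\ge T_S-\tfrac32K^2\eta-4\eta\qquad\text{for }g\in\{a,b\}.
\]
The bounds on $\Gamma_S(a)$ and $\Gamma_S(b)$ follow from~\eqref{eq:mid}.

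Suppose that $a=b$, and let $\phi(s,t)=h_a(f+su+tw)$. Since $M_S\ge h_a(f)$ and $M_S'\ge h_a(f')$, the choice of $a$ and $b$ gives
\[
\phi(\tfrac12,0)\ge\phi(0,0),\qquad\phi(\tfrac12,1)\ge\phi(1,1)-2e.
\]
The first inequality and convexity imply $\partial_s\phi(\frac12,0)\ge0$. The Cauchy--Schwarz inequality for the Hessian gives $|\partial_s\partial_t\phi|\le K\|u\|_a\|w\|_a$. Hence $\partial_s\phi(\frac12,1)\ge-K\|u\|_a\|w\|_a$. By strong convexity in $s$,
\[
2e\ \ge\ \phi(1,1)-\phi(\tfrac12,1)\ \ge\ -\frac K2\|u\|_a\|w\|_a+\frac{\|u\|_a^2}{8K}.
\]
Solving this quadratic inequality gives $\|u\|_a\le4K^2\|w\|_a+4\sqrt{Ke}$. Thus $\|v\|_a\le\|u\|_a+\|w\|_a\le C_1\eta$.
\end{proof}

\begin{lemma}[The first two groups]
\label{lem:first}
There are distinct groups $a,b$ with $\Gamma_\emptyset(a)\le C_1e/\gamma$ and $\Gamma_\emptyset(b)\le C_1e/\gamma$.
\end{lemma}

\begin{proof}
Let $M=M_\emptyset=1-\rho^\ast$. By~\eqref{eq:level}, $T_\emptyset\le M+2e$, so $h_g(\bar f)\le M+2e$ for all $g$. Let $a$ and $b$ be the groups with the largest and second largest values of $h_g(\bar f)$, with ties broken arbitrarily. By~\eqref{eq:mid}, it suffices to prove
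\begin{equation}
\label{eq:second}
h_b(\bar f)\ge M-24K^4e/\gamma.
\end{equation}
If $M\le3e$, this follows from $h_b\ge0$. Assume therefore that $M>3e$.

We first find $f^\circ\in\cF$ with $h_a(f^\circ)=0$ and $\max_gh_g(f^\circ)\le8K^4M/\gamma$. If $\gamma\le M$, take $f^\circ=f_a^\ast$ and use $h_g\le K^2$. Otherwise the problem is well specified and $\gamma=1$. Taylor's formula then gives
\[
\frac1{2K}\|\cdot-f_g^\ast\|_g^2\le h_g(\cdot)\le\frac K2\|\cdot-f_g^\ast\|_g^2\qquad\text{on }\cF.
\]
Since $h_g(\bar f)\le2M$, we have $\|\bar f-f_g^\ast\|_g\le2\sqrt{KM}$ for all $g$. Decompose $f_a^\ast-\bar f=u+w$ by Assumption~\ref{as:exch} with $S=\{a\}$, and put $f^\circ=\bar f+w$. This predictor agrees with $f_a^\ast$ on $\cX_a$, so $h_a(f^\circ)=0$. Moreover, $\|f^\circ-f_g^\ast\|_g\le2(1+K)\sqrt{KM}$, so $h_g(f^\circ)\le8K^4M$.

Let $t=3e/M<1$ and $f_t=(1-t)\bar f+tf^\circ$. By convexity, $h_a(f_t)\le(1-t)(M+2e)<M$. Since $M=\min_\cF\max_gh_g$, some $g\ne a$ satisfies
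\[
M\le h_g(f_t)\le h_g(\bar f)+t\,h_g(f^\circ)\le h_b(\bar f)+24K^4e/\gamma.
\]
This is~\eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $f=\fri$, $f'=\hfri$ and $\hat h_g=1-\hat\rho_g$. Since $0\le h_g\le K^2$, inequality~\eqref{eq:plugin} gives $|\hat h_g-h_g|\le e:=8K^2\eps$. Put $\lambda=e/\gamma$. If $\lambda>1$, then $\eps_k\ge C/(8K^2)$, and parts 1 and 2 are immediate for $C\ge8K^4$. We assume $\lambda\le1$, so that $e\le1$.

\textbf{Ordering the groups.} Let $\eta_j=C_1^2\lambda^{2^{-j}}$ for $j\ge1$. This sequence is nondecreasing and satisfies
\[
\eta_j\ge\sqrt e,\qquad\eta_1^2\ge C_1\lambda,\qquad\eta_{j+1}^2=C_1^2\eta_j.
\]
We construct an ordering $g_1,\dots,g_m$ such that, with $S_i=\{g_1,\dots,g_i\}$ and $S_0=\emptyset$,
\begin{equation}
\label{eq:order}
\Gamma_{S_{i-1}}(g_i)\le\eta_{\lceil i/2\rceil}^2\qquad(1\le i\le m).
\end{equation}
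Lemma~\ref{lem:first} supplies $g_1$ and $g_2$. Suppose that $2j<m$ groups have been chosen. Then $\|v\|_{S_{2j}}\le\eta_j$ by~\eqref{eq:order}. Apply Lemma~\ref{lem:step} with $S=S_{2j}$ and $\eta=\eta_j$. If $a\ne b$, append both groups.

If $a=b$, append this group. In that case $\|v\|_{S_{2j+1}}\le C_1\eta_j$. If any group remains, apply the lemma again with $S=S_{2j+1}$ and $\eta=C_1\eta_j$, and append one of the groups it returns. In either case each new group has $\Gamma$-value at most $C_1^2\eta_j=\eta_{j+1}^2$. This completes the induction.

\textbf{Part 1.} Fix $k$, and write $T=T_{S_{k-1}}$ and $B=\eta_{\lceil k/2\rceil}^2$. Under both $f$ and $f'$, the groups $g_1,\dots,g_k$ have regret at least $T-B$, by~\eqref{eq:order}. The groups $g_k,\dots,g_m$ have regret at most $T$. So the $k$th largest regret lies in $[T-B,T]$ under both predictors, and
\[
|\rho_{(k)}(f')-\rho_{(k)}(f)|\le B=C_1^4\lambda^{2^{\,1-\lceil k/2\rceil}}\le\eps_k,
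\]
provided $C\ge8K^2C_1^4$. Since $\eps_k$ is nondecreasing in $k$, part 1 follows.

\textbf{Part 2.} Let $\rho_g(f)\le\rho_{(k)}(f)$, so that $h_g(f)\ge T-B$. If $g\notin S_{k-1}$, then $h_g(f')\le T\le h_g(f)+B$. If $g=g_i$ with $i<k$, then $|h_g(f')-h_g(f)|\le\Gamma_{S_{i-1}}(g_i)\le B$.

\textbf{Part 3.} For any value of $\lambda$, we have $\eps_j\ge8\eps$ once $C\ge8$. Part 1 then gives $2\eps_j\ge D_j(\hfri)+8\eps$, and the claim follows from part 2 of Lemma~\ref{lem:low}.
\end{proof}

\subsection{Rates for a Fixed Distribution}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Identify predictors with their parameters, and take $\cX_g=\operatorname{range}(\Sigma_g)$. Assumption~\ref{as:exch} holds by Appendix~\ref{app:examples}, after enlarging $K$. Let $\theta$ be the population solution. We prove the following deterministic claim. There is $C_P<\infty$ such that, if the $\hat h_g$ are as in Appendix~\ref{app:main}, are differentiable, and satisfy $\sup_\Theta|\nabla\hat h_g-\nabla h_g|\le e$, then every perturbed solution $\theta'$ satisfies $|\theta'-\theta|\le C_Pe$. By~\eqref{eq:c1} and $\Delta_g>0$, the functions $1-\hat\rho_g$ satisfy these conditions with $e=O_P(n^{-1/2})$. The claim and the Lipschitz bound therefore imply the theorem.

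Suppose the claim fails. Then there are perturbations $\hat h_{g,i}$ of size $e_i$, with solutions $\theta_i=\theta+v_i$, such that $e_i/|v_i|\to0$. Since $\Theta$ is bounded, $e_i\to0$. Start from $S=\emptyset$ and apply Lemma~\ref{lem:step} $m$ times, adding one group each time. Each application replaces $\eta$ by at most $\max\{\eta,\sqrt{C_1\eta}\}$. Hence $\|v_i\|_\cG\to0$, and so $v_i\to0$.

Pass to a subsequence along which $v_i/|v_i|\to\bar v$ and the set of constraints of $\Theta$ active at $\theta_i$ is constant. These constraints are also active at the limit $\theta$, so their normals are orthogonal to every $v_i$ and to $\bar v$. Thus, for each $i$, we have $\theta_i-t\bar v\in\Theta$ for all small $t>0$.

Let $S=\{g:\|\bar v\|_g=0\}$. This is a proper subset of $\cG$, since $\sum_g\Sigma_g$ is nonsingular. Moving along $\bar v$ does not affect the groups in $S$. By the blocking property at $\theta_i$, some group $g\notin S$ attains $\max_{g'\notin S}\hat h_{g',i}(\theta_i)$ and satisfies $\nabla\hat h_{g,i}(\theta_i)^\top\bar v\le0$. Pass to a further subsequence along which $g$ is fixed. Then
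\begin{equation}
\label{eq:gradblock}
\nabla h_g(\theta_i)^\top\bar v\le e_i=o(|v_i|).
\end{equation}

By the definition of $S$, we have $\|v_i\|_S=o(|v_i|)$. The choice of $g$ and~\eqref{eq:level} therefore give
\[
|h_g(\theta_i)-M_S|\le K^2\|v_i\|_S+4e_i=o(|v_i|).
\]
Letting $i\to\infty$ shows that $h_g(\theta)=M_S$. Dividing by $|v_i|$ then shows that $\nabla h_g(\theta)^\top\bar v=0$. A Taylor expansion of the gradient now yields
\[
\frac{\nabla h_g(\theta_i)^\top\bar v}{|v_i|}\ \longrightarrow\ \bar v^\top\nabla^2h_g(\theta)\bar v\ \ge\ \frac{\|\bar v\|_g^2}{K}\ >\ 0.
\]
This contradicts~\eqref{eq:gradblock}.
\end{proof}

\subsection{Minimax Optimality}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method. Fix an integer $J\ge1$ with $2J\le m$, to be chosen at the end.

\textbf{Construction.} Write $\theta=(p,q,z_1,\dots,z_J)$, and let $\Theta=Q\times[-1,1]^J$, where
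\[
Q=\{(p,q):2p+q\le3,\ p+2q\le3,\ p+q\ge0\}.
\]
The set $Q$ is a triangle with a vertex at $(1,1)$. Put
\[
\alpha=10^{-2},\qquad\zeta_j=\alpha\,n^{-1/2^{j+1}},\qquad\tau=120\zeta_1^2=0.012\,n^{-1/2}.
\]
Then $\zeta_j\le\alpha$, and $\zeta_j^2=\alpha\zeta_{j-1}$ for $j\ge2$.

The two problems are indexed by $s\in\{-1,1\}$. Both use squared loss and $f_0=0$. In group $g$, we have $X\sim N(0,\Sigma_g)$ and $Y\mid X\sim N(\beta_g^\top X,1)$, with $\Sigma_g$ diagonal. There are $J$ \emph{pairs} of groups and $m-2J$ \emph{terminal} groups. All variances and coefficients not listed below are zero.
\[
\begin{array}{llll}
\toprule
\text{Group}&\text{Coordinates}&\text{Variances}&\text{Coefficients}\\
\midrule
(1,+)&(p,q,z_1)&(1,\frac1{12},1)&(\frac43,\,-s\tau,\,10\zeta_1)\\[3pt]
(1,-)&(p,q,z_1)&(\frac1{12},1,1)&(s\tau,\,\frac43,\,-10\zeta_1)\\[3pt]
(j,\pm),\ 2\le j\le J&(p,q,z_{j-1},z_j)&(\frac12,\frac12,1,1)&(b_j,\,b_j,\,\mp\alpha,\,\pm\zeta_j)\\[3pt]
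\text{terminal}&(p,q,z_J)&(\frac{1-c^2}2,\frac{1-c^2}2,1)&(1,\,1,\,c)\\
\bottomrule
\end{array}
\]
The first terminal group has type $A$, with $c=4\alpha$. Any others have type $B$, with $c=-2\alpha$. The numbers $b_j\in[\frac12,1]$ are chosen below and do not depend on $s$. Every $\beta_g$ lies in $\Theta$. So both problems are well specified, $\Delta_g=\beta_g^\top\Sigma_g\beta_g$, and
\[
\rho_g(\theta)=\big(2\beta_g^\top\Sigma_g\theta-\theta^\top\Sigma_g\theta\big)/\Delta_g.
\]
The two groups of pair $j$ have the same gap, which we denote by $N_j$:
\[
N_1=\tfrac{16}9+\tfrac{\tau^2}{12}+100\zeta_1^2\in[\tfrac{16}9,1.79],\qquad N_j=b_j^2+\alpha^2+\zeta_j^2\quad(j\ge2).
\]
Terminal groups have $\Delta_g=1$.

\textbf{Membership in $\mathcal P_{n,m}$.} Each group has $\Delta_g\in[\frac14,2]$ and observes at most four coordinates, whose variances lie in $[\frac1{12},1]$. The corresponding parameters lie in $[-3,3]$. Since $\nabla^2h_g[u,u]=2\|u\|_g^2/\Delta_g$, Assumption~\ref{as:curv} holds with an absolute constant. The class is additive in the blocks $(p,q),z_1,\dots,z_J$, and~\eqref{eq:riesz} holds with Euclidean norms, $\kappa=\sqrt{12}$ and $|I_g|\le3$. By Appendix~\ref{app:examples}, Assumption~\ref{as:exch} holds with an absolute constant.

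Finally, $\hat R_g-R_g$ is a quadratic polynomial in at most four bounded parameters. Its coefficients are averages of centered products of Gaussian variables with bounded variance. Bernstein's inequality for sub-exponential variables gives the required $r_n(t)$.

\textbf{Step 1: the solution is $\theta^s=(1,1,s\zeta_1,\dots,s\zeta_J)$.} For the first pair,
\begin{align*}
N_1\rho_{1,+}(\theta)&=\tfrac83p-p^2-\tfrac1{12}(q^2+2s\tau q)+20\zeta_1z_1-z_1^2,\\
N_1\rho_{1,-}(\theta)&=\tfrac83q-q^2-\tfrac1{12}(p^2-2s\tau p)-20\zeta_1z_1-z_1^2.
\end{align*}
Since $\tau/6=20\zeta_1^2$, both shares at $\theta^s$ equal
\[
t_\ast=\big(\tfrac{19}{12}-\zeta_1^2\big)/N_1\in[0.88,0.9].
\]
Let $\pi_\pm=\frac12\pm\frac s{20}$ and $L=\pi_+\rho_{1,+}+\pi_-\rho_{1,-}$. At $\theta^s$ we have $\partial_{z_1}L=0$ and
\[
N_1\partial_pL=\tfrac23\pi_+-\tfrac16\pi_-(1-s\tau),\qquad N_1\partial_qL=\tfrac23\pi_--\tfrac16\pi_+(1+s\tau).
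\]
Both numbers lie in $[0.2,0.3]$. So the gradient in $(p,q)$ is a nonnegative combination of $(2,1)$ and $(1,2)$, the outer normals of $Q$ at $(1,1)$. The linear term in the expansion of $L$ around $\theta^s$ is therefore nonpositive on $\Theta$. Since $\pi_\pm/N_1\ge0.45/1.79>1/4$, the quadratic term gives
\begin{equation}
\label{eq:L}
L(\theta)\le t_\ast-\tfrac14\big[(p-1)^2+(q-1)^2+(z_1-s\zeta_1)^2\big]\qquad(\theta\in\Theta).
\end{equation}

For $j\ge2$,
\begin{equation}
\label{eq:pair}
N_j\rho_{j,\pm}(\theta)=b_j(p+q)-\tfrac12(p^2+q^2)-z_{j-1}^2-z_j^2\pm2(\zeta_jz_j-\alpha z_{j-1}).
\end{equation}
The last term vanishes at $\theta^s$, where both shares equal
\[
\frac{2b_j-1-\zeta_{j-1}^2-\zeta_j^2}{b_j^2+\alpha^2+\zeta_j^2}.
\]
This expression is negative at $b_j=\frac12$ and exceeds $0.9$ at $b_j=1$. Choose $b_j$ so that it equals $t_\ast$. If $p=q=1$ and $z_{j-1}=s\zeta_{j-1}$, then~\eqref{eq:pair} gives
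\begin{equation}
\label{eq:chain}
N_j\Big(\min_\pm\rho_{j,\pm}(\theta)-t_\ast\Big)=\zeta_j^2-z_j^2-2\zeta_j|z_j-s\zeta_j|\le-(z_j-s\zeta_j)^2.
\end{equation}

The terminal shares at $\theta^s$ satisfy
\begin{equation}
\label{eq:terminal}
0.9975\le\rho_A(\theta^s)=1-(4\alpha-s\zeta_J)^2\le\rho_B(\theta^s)=1-(2\alpha+s\zeta_J)^2.
\end{equation}
Thus $\rho_{(1)}(\theta^s)=t_\ast$. Conversely, suppose $\rho_{(1)}(\theta)\ge t_\ast$. Then~\eqref{eq:L} forces $(p,q,z_1)=(1,1,s\zeta_1)$, and~\eqref{eq:chain} successively forces $z_j=s\zeta_j$. So $\theta^s$ is the unique maximin solution, and hence the leximin solution.

\textbf{Step 2: accurate predictors keep the pairs in the lowest ranks.} Let $m\ge2J+1$, and suppose that $D_{2J+1}^+(\theta)\le10^{-6}$ in problem $s$. Then every share is at least $t_\ast-10^{-6}$. By~\eqref{eq:L}, we have $|p-1|,|q-1|\le0.002$, and both shares of the first pair are at most $t_\ast+2\cdot10^{-6}$.

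For $j\ge2$, concavity gives $b_jp-p^2/2\le b_j-\frac12+0.001$, and likewise for $q$. By~\eqref{eq:pair}, the average share of pair $j$ is at most
\[
\frac{2b_j-1+0.002}{N_j}\le t_\ast+\frac{2\alpha^2+0.002}{N_j}\le t_\ast+0.0088.
\]
Hence all $2J$ paired groups have shares below $0.92$. On the other hand, $\rho_{(2J+1)}(\theta)\ge0.99$ by~\eqref{eq:terminal}. The ranks $2J+1,\dots,m$ are therefore occupied by the terminal groups, whose share functions do not depend on $s$.

\textbf{Step 3: no predictor is accurate in both problems.} Let
\[
\omega=10^{-4}\zeta_J=10^{-6}n^{-1/2^{J+1}}.
\]

(i) Let $m\ge2J+1$, and suppose that $D_{2J+1}(\theta)\le\omega$ in both problems. By Step 2, $\rho_{(2J+1)}(\theta)$ is the same in both. It must be within $\omega$ of both numbers $1-(4\alpha\pm\zeta_J)^2$. These differ by $16\alpha\zeta_J>2\omega$, a contradiction.

(ii) Let $m\ge2J+2$, and suppose that $D^+_{2J+2}(\theta)\le\omega$ in both problems. Use Step 2 and~\eqref{eq:terminal}, at rank $2J+1$ for $s=1$ and at rank $2J+2$ for $s=-1$. Since $\zeta_J\le\alpha$ and $\omega<3\alpha\zeta_J$, we obtain
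\begin{align*}
\max\{h_A(\theta),h_B(\theta)\}&\le(4\alpha-\zeta_J)^2+\omega<16\alpha^2,\\
\min\{h_A(\theta),h_B(\theta)\}&\le(2\alpha-\zeta_J)^2+\omega<4\alpha^2.
\end{align*}
This contradicts $\sqrt{h_A(\theta)}+\sqrt{h_B(\theta)}\ge|z_J-4\alpha|+|z_J+2\alpha|\ge6\alpha$.

(iii) For every $\theta$, one of the two signs has $|z_1-s\zeta_1|\ge\zeta_1$. In that problem, \eqref{eq:L} gives $D_1^+(\theta)\ge\zeta_1^2/4>10^{-6}n^{-1/2}$.

\textbf{Step 4: testing.} Only the first pair differs between the two problems. Each of its $2n$ observations contributes $\frac12\cdot\frac1{12}(2\tau)^2$ to the Kullback--Leibler divergence, for a total of $n\tau^2/3<10^{-4}$. By Pinsker's inequality, the total variation distance is below $1/3$. In each case of Step 3, the two success events are disjoint. The two failure probabilities therefore sum to at least $2/3$, and one of them is at least $1/3$.

For $D_k$ with $k\ge3$, use (i) with $J=\lceil k/2\rceil-1$. For $D_k^+$ with $k\ge4$, use (ii) with $J=\lfloor k/2\rfloor-1$. In the remaining cases, use (iii) with $J=1$. Both criteria are nondecreasing in $k$, so the theorem follows.
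\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, take $\delta=0.1$ and $\gamma=1$, and replace $\eps$ by its known upper bound $\bar\eps=4r_n(\log(20m))$. The proof of Theorem~\ref{thm:main} applies to any upper bound on $\eps$ that is at most $1/4$. If $\bar\eps>1/4$, the same rates follow, with a larger constant, from $D_k\le K_0^2$. Now $\bar\eps\le C\log(20m)/\sqrt n$ for an absolute constant $C$, which gives Table~\ref{tab:rates}. For $k=m$, the factor $(C\log(20m))^{2^{1-\lceil m/2\rceil}}$ is bounded uniformly in $m$. Finally, $n^{-1/2^{\lceil m/2\rceil}}\to0$ exactly when $2^{-m/2}\log n\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Use the preceding construction with $J=1$ and $\zeta_1=\alpha$, and change the first pair as follows. Its variances become $(1,\frac1{12},\frac1n)$ and $(\frac1{12},1,\frac1n)$. Its coefficients become $(\frac43,0,s\alpha)$ and $(0,\frac43,s\alpha)$. Assumptions~\ref{as:base} and~\ref{as:curv} still hold with absolute constants.

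Now $N_1=\frac{16}9+\alpha^2/n$, and both shares of the pair at $\theta^s=(1,1,s\alpha)$ equal $t_\ast=(\frac{19}{12}+\alpha^2/n)/N_1\in[0.88,0.9]$. With $\pi_\pm=\frac12$, the gradient of $L$ at $\theta^s$ is $(\frac14,\frac14,0)/N_1$. So~\eqref{eq:L} holds with its last square divided by $n$. Hence $\theta^s$ is again the unique solution. Step 2 and parts (i) and (ii) of Step 3 apply unchanged, now with $\omega=10^{-6}$. The total Kullback--Leibler divergence is $4\alpha^2$, and the argument of Step 4 completes the proof.
\end{proof}

\section{Verification of the Regularity Conditions}
\label{app:examples}

\textbf{Squared Loss.} Here $\nabla^2h_g[u,u]=2\|u\|_g^2/\Delta_g$. By the Cauchy--Schwarz inequality,
\[
|R_g(f)-R_g(f')|\le\|f-f'\|_g\,\big(\bE_g[(f(X)+f'(X)-2Y)^2]\big)^{1/2}.
\]
So Assumption~\ref{as:curv} holds if $\bE_g[Y^2]<\infty$ and $\cF$ is bounded in each $\|\cdot\|_g$. For a linear class, $\hat R_g-R_g$ is a quadratic polynomial in $\theta$. With finite fourth moments its coefficients are $O_P(n^{-1/2})$, which gives~\eqref{eq:c1}.

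\textbf{Logistic Loss.} Take $f(x)=\theta^\top x$ to be the score, and assume $\bE_g|X|^2<\infty$. The loss is $1$-Lipschitz in the score. With $\sigma$ the sigmoid function, $\nabla^2R_g(\theta)=\bE_g[\sigma'(\theta^\top X)XX^\top]\preceq\Sigma_g/4$. This matrix is continuous in $\theta$ and has the same null space as $\Sigma_g$. Compactness of $\Theta$ gives the lower bound in Assumption~\ref{as:curv}.

The loss and its gradient are Lipschitz in $\theta$, with constants $|X|$ and $|X|^2/4$. A class of square-integrable functions indexed by a bounded subset of $\bbR^d$ is Donsker if it is Lipschitz in the index with a square-integrable constant \citep[Example~19.7]{vdv1998}. Thus $\bE_g|X|^4<\infty$ implies~\eqref{eq:c1}.

\medskip
It remains to check Assumption~\ref{as:exch}. For $S=\emptyset$, take $w=0$. We assume below that $S\ne\emptyset$.

\textbf{Linear Models over a Polytope.} We use the bound of \citet{hoffman1952}. For fixed matrices $A$ and $B$, there is $H<\infty$ such that, whenever the system $Aw=c$, $Bw\le d$ is solvable, every point $w_0$ lies within $H(|Aw_0-c|+|(Bw_0-d)_+|)$ of a solution.

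Write $\Theta=\{\theta:a_i^\top\theta\le c_i\text{ for all }i\}$, take $\cX_g=\operatorname{range}(\Sigma_g)$, and let $v=\theta'-\theta$. Consider the system
\[
\Sigma_g^{1/2}w=\Sigma_g^{1/2}v\quad(g\in S),\qquad\min\{0,a_i^\top v\}\le a_i^\top w\le\max\{0,a_i^\top v\}\quad(\text{all }i).
\]
It is solved by $w=v$, and $w_0=0$ satisfies all its inequalities. So it has a solution with $|w|\le H_S\|v\|_S$, where $H_S$ does not depend on $v$. Put $u=v-w$. Both $a_i^\top(\theta+u)$ and $a_i^\top(\theta+w)$ lie between $a_i^\top\theta$ and $a_i^\top\theta'$, so $\theta+u$ and $\theta+w$ belong to $\Theta$. For $g\in S$ we have $\Sigma_g^{1/2}u=0$, so $u^\top x=0$ on $\cX_g$. Finally, $\|w\|_\cG\le\max_g\|\Sigma_g\|_{\mathrm{op}}^{1/2}|w|$, and there are only finitely many sets $S$.

\textbf{Convex Classes under Overlap.} Take $u=0$ and $w=f'-f$.

\textbf{Additive Models with Group-Specific Features.} Take $\cX_g=\{x:x_j=0\text{ for }j\notin I_g\}$, and write $f'-f=\sum_jv_j$ with $v_j=f_j'-f_j$. Let $w$ be the sum of the $v_j$ over $j\in\bigcup_{g\in S}I_g$, and let $u$ be the sum of the others. Both $f+u$ and $f+w$ take each component from $f$ or from $f'$, so they lie in $\cF$. The function $u$ vanishes on $\cX_g$ for $g\in S$. By~\eqref{eq:riesz}, each component of $w$ satisfies $|v_j|_j\le\kappa\|f'-f\|_S$. A second application of~\eqref{eq:riesz} gives
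\[
\|w\|_\cG\le\kappa^2\max_g|I_g|^{1/2}\,\|f'-f\|_S.
\]

\end{document}
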